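# Upward Rank Mobility Curves and the Long-Run Persistence of Affiliated Incomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The upward rank mobility curve gives, at each parental income rank, the probability that the child outranks the parent. It records only the direction of a single move. We show that it nevertheless controls long-run persistence when incomes are affiliated and every rank is crossed by some families. For exchangeable copulas, we characterize the curves that can occur and show that each has a most mobile copula, available in closed form. This copula gives sharp lower bounds on multigenerational correlations and on the expected duration of poverty in any affiliated dynasty, Markov or not. In a Markov dynasty, the expected duration and the sum of the correlations exceed their bounds by a factor of at most $(e+1)/(e-1)<2.17$. Without exchangeability, the curve and its counterpart with the generations interchanged still give valid bounds, with a factor of 31. No such factor exists under stochastic monotonicity alone.

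## 1 Introduction

Much of the interest in intergenerational mobility concerns the long run: how many generations a poor family can expect to stay poor, and how slowly an initial advantage fades. Most data sets link only two generations. Extrapolating from them is hazardous, because persistence varies along the income distribution and because status may not be transmitted in a Markov fashion (Clark, 2014; Braun and Stuhler, 2018).

Local measures are designed to capture this variation (Deutscher and Mazumder, 2023). Bhattacharya and Mazumder (2011) study the probability that a child outranks the parent within a class of parental incomes. Lai, Shih, and Chen (2025) remove the aggregation over classes by conditioning on an exact rank. They show that the resulting *upward rank mobility curve* is given by a derivative of the copula, and they motivate such measures by poverty traps and persistence at the top. It is not clear, however, that the curve says anything about either. It treats a gain of one percentile and a gain of fifty alike, and it ignores grandchildren.

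This paper shows that the curve determines long-run persistence up to a universal constant, provided that incomes are affiliated and transmission is Markov. One of the two bounds needs no Markov property. Affiliation is the monotone likelihood ratio condition of Milgrom and Weber (1982), and we also assume that no rank is an impassable barrier.

The results are simplest for an exchangeable copula. Let $u$ be the curve and let $w(s)=\int_0^s(2u-1)$. Let $L(p)$ be the expected number of generations that a family now in the bottom fraction $p$ spends there before first leaving. We prove that

$$
L(p)\ \ge\ \frac1p\int_0^p\left(1+\frac{s(1-u(s))}{w(s)}\right)^2ds \tag{1}
$$

for every affiliated dynasty with this curve. For each feasible curve, a single dynasty attains (1) at all $p$. In a Markov dynasty, $L(p)$ is at most $2.17$ times the right-hand side. Bounds of the same kind hold for the rank-rank slope, the spectral gap, and correlations at every horizon. Without exchangeability we also need the curve with parent and child interchanged, and the constant is larger.

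The bounds show how costly aggregation can be. A transition matrix whose lowest class is $(0,p]$ predicts a duration equal to the inverse of the probability of leaving that class (Prais, 1955). In an affiliated Markov dynasty, the true duration is comparable to an average of inverse *squared* exit probabilities. The matrix can therefore understate it by an arbitrarily large factor.

The closest earlier work concerns copulas with a given diagonal. Pointwise bounds for such copulas go back to Bertino (1977) and Fredricks and Nelsen (1997); see also Kokol Bukovšek, Mojškerc, and Stopar (2023). These bounds impose no positive dependence. In the exchangeable case, our extremal copula is the one that Butucea, Delmas, Dutfoy, and Fischer (2015) construct to maximize entropy given the diagonal. What is new here is that it is affiliated whenever some exchangeable copula with that diagonal is, that it lies below all such copulas, and that it approximates their mobility within a fixed factor.

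Our results also bear on conductance bounds for Markov chains. Cheeger's inequality places the spectral gap between multiples of the conductance and of its square (Lawler and Sokal, 1988), and Lovász and Kannan (1999) bound mixing times from above by integrals of inverse squared conductance. Matching converses need extra structure, classically a curvature bound (Buser, 1982). Here affiliation supplies that structure. In economics, Fiaschi and Johnson (2026) read troughs in threshold-crossing rates as barriers to mobility, but estimate the spectral gap from the full transition density. We show that, under affiliation and exchangeability, the crossing rates determine the gap within the factor $2.17$.

Section 2 constructs the extremal copula and gives the two-generation results. Section 3 treats dynasties. Section 4 works out an example and shows that stochastic monotonicity cannot replace affiliation. Section 5 concludes, and Appendix A contains the proofs.

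## 2 Upward Rank Mobility Curves

### 2.1 Definition

Let $U_0$ and $U_1$ be the income ranks of parent and child. Each is uniform on $(0,1)$, and their copula $C$ has a density $c$. Define

$$
u(s)\equiv \mathrm P(U_1>s\mid U_0=s),\qquad v(s)\equiv \mathrm P(U_0>s\mid U_1=s).
$$

The function $u$ is the upward rank mobility curve $u(0,\cdot)$ of Lai, Shih, and Chen (2025), and $v$ is the same curve with the generations interchanged. We call them the *curves* of $C$ and identify functions that agree almost everywhere. We call $C$ *balanced* if $u=v$. Every exchangeable copula, meaning one with $C(s,t)=C(t,s)$, is balanced.

The share of families that cross rank $s$ upward is

$$
w(s)\equiv \mathrm P(U_0\le s<U_1)=s-C(s,s)=\int_0^s\bigl(u(r)+v(r)-1\bigr)\,dr. \tag{2}
$$

The last equality follows by subtracting $\mathrm P(U_0<U_1\le s)$ from $\mathrm P(U_0\le s,\,U_0<U_1)$.

A random vector with density $c$ is *affiliated* if $c(x\vee x')\,c(x\wedge x')\ge c(x)\,c(x')$ for almost all pairs $(x,x')$, where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum.

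**Assumption 1.** *(i) $(U_0,U_1)$ is affiliated. (ii) $w(s)>0$ for all $s\in(0,1)$.*

Part (i) says that richer parents shift the child's distribution upward in the likelihood ratio order. Part (ii) rules out a rank that no family crosses. The density need not be smooth, bounded or positive. The Gaussian, Clayton, Gumbel and independence copulas simulated by Lai, Shih, and Chen (2025) are exchangeable and satisfy Assumption 1 (Joe, 1997).

We call a copula *stochastically monotone* if it is concave in each argument, so that each rank is stochastically increasing in the other. Affiliation implies this property.

### 2.2 The Most Mobile Copula

From the curves alone, define the *benchmark*

$$
G(s,t)\equiv
\begin{cases}
s-w(t)\exp\left(-\int_s^t u/w\right), & s\le t,\\[4pt]
t-w(s)\exp\left(-\int_t^s v/w\right), & s\ge t.
\end{cases} \tag{3}
$$

In the balanced case $u=(1+w')/2$, so that

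$$
G(s,t)=s\wedge t-\sqrt{w(s)w(t)}\,\exp\left(-\frac12\left|\int_s^t\frac{dr}{w(r)}\right|\right). \tag{4}
$$

**Theorem 1.** *Suppose Assumption 1 holds.*

*(i) $G$ is a stochastically monotone copula with the same curves as $C$, and $C\ge G$ pointwise.*

*(ii) If $C$ is balanced, then $G$ is exchangeable and affiliated. It is therefore the pointwise smallest affiliated copula with these curves.*

A smaller copula means more mobility, in the order studied by Dardanoni (1993). Theorem 1 also lets us say exactly which curves can occur.

**Proposition 1.** *Let $u:(0,1)\to[0,1]$ be measurable and put $w(s)=\int_0^s(2u-1)$. Then $u$ is the curve of an exchangeable copula satisfying Assumption 1 if and only if $w>0$ on $(0,1)$, $w(1)=0$, and*

$$
u'\ \ge\ -\frac{u(1-u)}{w} \tag{5}
$$

*in the sense of distributions on $(0,1)$.*

Thus the log odds of moving up may rise at any speed, but cannot fall faster than $1/w$. The independence curve $u(s)=1-s$ satisfies (5) with equality.

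**Remark 1.** Formula (4) is the copula of Butucea et al. (2015). Its second term has the form of a one-dimensional Green's function written in terms of its diagonal (Davies and Harrell, 1987). That term increases with $w$, so dominance of the integrated curves orders the benchmarks of two balanced societies.

### 2.3 Bounds on Global Measures

A *score* is a nonconstant monotone function $f\in L^2(0,1)$. Write $\rho_1(f)=\operatorname{Corr}(f(U_0),f(U_1))$. The choice $f(s)=s$ gives the rank-rank slope. The log quantile function gives the intergenerational elasticity when the two generations share an income distribution.

The *spectral gap*, $\operatorname{gap}(C)$, is the infimum of $1-\rho_1(f)$ over all nonconstant $f\in L^2(0,1)$, monotone or not. A superscript $G$ marks quantities computed under the benchmark. Throughout,

$$
\kappa\equiv\frac{e+1}{e-1}=2.163\ldots,\qquad
K\equiv\begin{cases}\kappa & \text{if } u=v,\\ 31 & \text{otherwise.}\end{cases}
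$$

**Theorem 2.** *Suppose Assumption 1 holds. Then, for every score $f$,*

$$
\frac{1-\rho_1^G(f)}{K}\le 1-\rho_1(f)\le 1-\rho_1^G(f).
$$

*Moreover, $\operatorname{gap}(G)/K\le\operatorname{gap}(C)\le\operatorname{gap}(G)$.*

These are bounds on relative error, so they remain informative however close the society is to complete immobility.

## 3 Multigenerational Mobility

### 3.1 Definition

A *dynasty* is a sequence $U_0,U_1,U_2,\dots$ of uniform ranks, one for each generation.

**Assumption 2.** *(i) $(U_0,\dots,U_k)$ is affiliated for every $k$. (ii) All pairs $(U_k,U_{k+1})$ have the same curves $u$ and $v$, and $w>0$ on $(0,1)$.*

The *Markov dynasty* of a copula $D$ is the stationary Markov chain whose consecutive pairs have copula $D$. If $C$ satisfies Assumption 1, its Markov dynasty satisfies Assumption 2, because its joint densities are products of affiliated factors. Assumption 2 also allows grandparent effects. For example, it holds when log income is a stationary Gaussian first-order autoregression with positive coefficient, observed with independent Gaussian noise. This is the Gaussian version of the latent status model of Clark (2014).

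For a score $f$, let $\rho_k(f)=\operatorname{Corr}(f(U_0),f(U_k))$, and define

$$
S(f)\equiv\sum_{k\ge0}\rho_k(f),\qquad 
\bar\rho(f,n)\equiv\sum_{k\ge0}\frac{n^k}{(1+n)^{k+1}}\,\rho_k(f)\quad(n>0).
$$

The first is cumulative persistence. The second is the discounted average correlation over a horizon with mean $n$. For $p\in(0,1)$, the *expected duration of poverty* is

$$
L(p)\equiv \mathrm E\bigl(\min\{k:U_k>p\}\mid U_0\le p\bigr)=\frac1p\sum_{k\ge0}\mathrm P(U_0\le p,\dots,U_k\le p).
$$

Both $S$ and $L$ may be infinite. A superscript $G$ now refers to the Markov dynasty of $G$.

### 3.2 Lower Bounds on Persistence

**Theorem 3.** *Suppose Assumption 2 holds. For all $k$ and all bounded, nonnegative, nonincreasing $f_0,\dots,f_k$,*

$$
\mathrm E\prod_{j=0}^k f_j(U_j)\ \ge\ \mathrm E^G\prod_{j=0}^k f_j(U_j). \tag{6}
$$

*In particular, $\rho_k(f)\ge\rho_k^G(f)\ge0$ for every score $f$ and every $k$. For every $p\in(0,1)$,*

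$$
L(p)\ \ge\ L^G(p)=\frac1p\int_0^p\left(1+\frac{s(1-u(s))}{w(s)}\right)\left(1+\frac{s(1-v(s))}{w(s)}\right)ds. \tag{7}
$$

*If $u=v$, the Markov dynasty of $G$ satisfies Assumption 2 and attains all of these bounds at once.*

When $u\ne v$ the bounds are valid, but we do not claim that they are sharp.

### 3.3 Markov Dynasties

Upper bounds need a further restriction. If latent status is permanent, for instance, the correlations do not decay at all. The Markov property is enough.

**Theorem 4.** *Consider the Markov dynasty of a copula $C$ satisfying Assumption 1. For every $p\in(0,1)$, every score $f$ and every $n>0$:*

*(i) $L^G(p)\le L(p)\le K\,L^G(p)$;*

*(ii) $S^G(f)\le S(f)\le K\,S^G(f)$;*

*(iii) $\bar\rho^{\,G}(f,n)\le\bar\rho(f,n)\le\bar\rho^{\,G}(f,n/K)$;*

*(iv) if $C$ is exchangeable, then for every $k\ge1$,*

$$
\frac{1-\rho_k^G(f)}{2\kappa}\le 1-\rho_k(f)\le 1-\rho_k^G(f).
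$$

Part (iii) says that the dynasty forgets its origin no faster than the benchmark and at most $K$ times more slowly. This holds for all scores and all horizons together.

The duration can also be read directly from exit probabilities. A family in the bottom fraction $s$ leaves it in one generation with probability $w(s)/s$. Put

$$
J(p)\equiv\frac1p\int_0^p\left(\frac{s}{w(s)}\right)^2ds.
$$

**Corollary 1.** *Under Assumption 2, $L(p)\ge J(p)/(2K)$. In the setting of Theorem 4 we also have $L(p)\le4KJ(p)$, so the expected duration of poverty is finite if and only if $J(p)$ is.*

For example, suppose the exit probability of such a Markov dynasty is of exact order $s^\alpha$ as $s\to0$. Then poverty has infinite expected duration precisely when $\alpha\ge1/2$.

**Remark 2.** Replacing $U_k$ by $1-U_k$ gives the corresponding results for spells at the top. The results also apply to a demographic group that satisfies the assumptions and whose population ranks have the same continuous, strictly increasing distribution function $F_x$ in every generation. The conditional curve $u_c(x;0,s)$ of Lai, Shih, and Chen (2025) is then the curve of the group's own copula at $F_x(s)$, and the poverty line $p$ becomes $F_x(p)$.

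## 4 An Example

Consider the linear curves

$$
u(s)=v(s)=\tfrac12+\varepsilon\left(\tfrac12-s\right),\qquad 0<\varepsilon\le1,
$$

for which $w(s)=\varepsilon s(1-s)$. They satisfy (5), because $u(1-u)\ge\varepsilon^2s(1-s)=-u'w$. Let $G_\varepsilon$ be the benchmark; $G_1$ is the independence copula. By (7),

$$
L^G(p)=\frac{(1+\varepsilon)^2}{4\varepsilon^2(1-p)}. \tag{8}
$$

A transition matrix with lowest class $(0,p]$ predicts instead $p/w(p)=1/(\varepsilon(1-p))$. Table 1 compares the two. As $\varepsilon\to0$, the matrix understates the duration by an unbounded factor, for every affiliated dynasty with these curves.

**Table 1.** Expected number of generations in the bottom quintile.

| $\varepsilon$ | Quintile matrix | Sharp lower bound $L^G$ | Markov upper bound $\kappa L^G$ |
|---|---|---|---|
| 1 | 1.25 | 1.25 | 2.70 |
| 0.5 | 2.50 | 2.81 | 6.09 |
| 0.25 | 5.00 | 7.81 | 16.91 |
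| 0.1 | 12.50 | 37.81 | 81.82 |

The same curves show why affiliation is needed.

**Proposition 2.** *For each $\varepsilon\in(0,1)$ there is an exchangeable, stochastically monotone copula $D_\varepsilon$ with the same curves as $G_\varepsilon$ and the following properties. One minus the rank-rank slope is at least $\varepsilon/2$ under $D_\varepsilon$, whereas it is at most $2\varepsilon^2$ under $G_\varepsilon$. The Markov dynasty of $D_\varepsilon$ has $L(p)\le2/(\varepsilon(1-p))$.*

In view of (8), under stochastic monotonicity alone the curves determine neither rank mobility nor the duration of poverty within any fixed factor. A given crossing rate can come from many short moves or from a few long ones. Affiliation ties the length of moves to the crossing rate.

## 5 Conclusion

Under affiliation, and in the absence of impassable ranks, upward rank mobility curves bound multigenerational persistence from below without a Markov assumption. The bounds are sharp in the balanced case. For Markov dynasties, the curves determine the expected duration of poverty and cumulative persistence up to a universal factor. We do not know the smallest possible values of the constants, and we have not studied the sampling error that arises when the curves are estimated.

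## References

Bertino, S. (1977): "Sulla dissomiglianza tra mutabili cicliche," *Metron*, 35, 53–88.

Bhattacharya, D. and B. Mazumder (2011): "A nonparametric analysis of black-white differences in intergenerational income mobility in the United States," *Quantitative Economics*, 2, 335–379.

Braun, S. T. and J. Stuhler (2018): "The transmission of inequality across multiple generations: Testing recent theories with evidence from Germany," *Economic Journal*, 128, 576–611.

Buser, P. (1982): "A note on the isoperimetric constant," *Annales Scientifiques de l'École Normale Supérieure*, 15, 213–230.

Butucea, C., J.-F. Delmas, A. Dutfoy, and R. Fischer (2015): "Maximum entropy copula with given diagonal section," *Journal of Multivariate Analysis*, 137, 61–81.

Clark, G. (2014): *The Son Also Rises*, Princeton University Press.

Dardanoni, V. (1993): "Measuring social mobility," *Journal of Economic Theory*, 61, 372–394.

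Davies, E. B. and E. M. Harrell (1987): "Conformally flat Riemannian metrics, Schrödinger operators, and semiclassical approximation," *Journal of Differential Equations*, 66, 165–188.

Deutscher, N. and B. Mazumder (2023): "Measuring intergenerational income mobility: A synthesis of approaches," *Journal of Economic Literature*, 61, 988–1036.

Fiaschi, D. and P. A. Johnson (2026): "Mobility indices for Markov processes with continuous state space," arXiv:2612.39330.

Fill, J. A. and J. Kahn (2013): "Comparison inequalities and fastest-mixing Markov chains," *Annals of Applied Probability*, 23, 1778–1816.

Fredricks, G. A. and R. B. Nelsen (1997): "Copulas constructed from diagonal sections," in *Distributions with Given Marginals and Moment Problems*, Kluwer, 129–136.

Joe, H. (1997): *Multivariate Models and Dependence Concepts*, Chapman & Hall.

Karlin, S. (1968): *Total Positivity*, Stanford University Press.

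Kokol Bukovšek, D., B. Mojškerc, and N. Stopar (2023): "Exact upper bound for copulas with a given diagonal section," arXiv:2308.02220.

Lai, T.-C., J.-H. Shih, and Y.-H. Chen (2025): "Nonparametric and semiparametric estimation of upward rank mobility curves," arXiv:2509.23174.

Lawler, G. F. and A. D. Sokal (1988): "Bounds on the $L^2$ spectrum for Markov chains and Markov processes: A generalization of Cheeger's inequality," *Transactions of the American Mathematical Society*, 309, 557–580.

Lehmann, E. L. (1966): "Some concepts of dependence," *Annals of Mathematical Statistics*, 37, 1137–1153.

Lovász, L. and R. Kannan (1999): "Faster mixing via average conductance," *Proceedings of the 31st ACM Symposium on Theory of Computing*, 282–287.

Milgrom, P. R. and R. J. Weber (1982): "A theory of auctions and competitive bidding," *Econometrica*, 50, 1089–1122.

Prais, S. J. (1955): "Measuring social mobility," *Journal of the Royal Statistical Society, Series A*, 118, 56–66.

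## Appendix A: Proofs

We use two facts from Milgrom and Weber (1982, Theorems 4 and 5).

- (F1) Subvectors of an affiliated vector are affiliated.
- (F2) The conditional expectation of a bounded nonincreasing function of an affiliated vector, given some of its coordinates, is nonincreasing in those coordinates.

Let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(0,1)$, and let $\mathcal M$ be the cone of its nonincreasing elements. For a copula $D$, put

$$
W_D(s,t)=s\wedge t-D(s,t),\qquad H_D(s,t)=s-D(s,t),
$$

$$
P_Dg(s)=\mathrm E^D\bigl(g(U_1)\mid U_0=s\bigr),\qquad \mathcal E_D(f,g)=\langle f,(I-P_D)g\rangle .
$$

If $D$ is stochastically monotone, then $H_D$ is convex in each argument, and both $P_D$ and its adjoint preserve $\mathcal M$. Hoeffding's covariance identity (Lehmann, 1966), applied to $D$ and to the copula $s\wedge t$, gives

$$
\mathcal E_D(f,g)=\iint W_D(s,t)\,|df|(s)\,|dg|(t),\qquad f,g\in\mathcal M. \tag{9}
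$$

We normalize scores to lie in $\mathcal M$ with mean zero and variance one. Then $1-\rho_1(f)=\mathcal E_C(f,f)$.

### Proof of Theorem 1

Define the positive, locally Lipschitz functions

$$
a(s)=\exp\int_{1/2}^s\frac uw,\qquad b=\frac wa,\qquad 
\tilde a(s)=\exp\int_{1/2}^s\frac vw,\qquad \tilde b=\frac w{\tilde a}.
$$

Since $w'=u+v-1$, almost everywhere

$$
a'b=u,\qquad -ab'=1-v,\qquad \tilde a'\tilde b=v,\qquad -\tilde a\tilde b'=1-u. \tag{10}
$$

By (3), $W_G(s,t)$ equals $a(s)b(t)$ for $s\le t$ and $\tilde b(s)\tilde a(t)$ for $s\ge t$.

*Step 1: $G$ is a copula with curves $u$ and $v$.* By (10), $a$ is nondecreasing and $b$ is nonincreasing. Hence $a(s)b(t)\le w(s)\wedge w(t)$ for $s\le t$. Since $w(0)=w(1)=0$, it follows that $a(0+)=b(1-)=0$. The same holds for $\tilde a$ and $\tilde b$. Consider the nonnegative function

$$
c_G(s,t)=\begin{cases}-a'(s)\,b'(t), & s<t,\\ -\tilde b'(s)\,\tilde a'(t), & s>t.\end{cases} \tag{11}
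$$

By (10), its integrals in $t$ over $t>s$ and $t<s$ are $u(s)$ and $1-u(s)$. Its integrals in $s$ over $s>t$ and $s<t$ are $v(t)$ and $1-v(t)$. So it is a copula density with curves $u$ and $v$. It gives mass $a(s)b(t)$ to $(0,s]\times(t,1)$ when $s\le t$, and mass $\tilde b(s)\tilde a(t)$ to $(s,1)\times(0,t]$ when $s\ge t$. Its copula is therefore $G$.

*Step 2: $C\ge G$.* We prove the stronger statement

$$
H_C(s,t)\le a(s)b(t)\quad\text{for all } s,t\in(0,1),\text{ with equality when } s=t. \tag{12}
$$

Let $k(s,t)=\int_t^1c(s,y)\,dy$, so that $H_C(s,t)=\int_0^sk(x,t)\,dx$. For $t_1\le t_2$, integrate the affiliation inequality $c(x,y_2)c(s,y_1)\le c(x,y_1)c(s,y_2)$ over $x<s$ and $t_1<y_1<t_2<y_2$. Then add $H_C(s,t_2)k(s,t_2)$ to both sides. For almost every $s$, this gives

$$
H_C(s,t_2)\,k(s,t_1)\le H_C(s,t_1)\,k(s,t_2)\qquad\text{for all } t_1\le t_2 .
$$

Take $\{t_1,t_2\}=\{s,t\}$, and recall that $k(s,s)=u(s)$ and $H_C(s,s)=w(s)$. It follows that

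$$
\frac{\partial}{\partial s}\frac{H_C(s,t)}{a(s)}=\frac{w(s)k(s,t)-u(s)H_C(s,t)}{w(s)a(s)}
$$

is nonnegative for almost all $s<t$ and nonpositive for almost all $s>t$. The ratio is thus largest at $s=t$, where it equals $b(t)$. This proves (12), and with it $W_C\le W_G$ for $s\le t$. The case $s\ge t$ follows by interchanging the generations.

*Step 3: $G$ is stochastically monotone.* By (12),

$$
a(s)=\max_t\frac{H_C(s,t)}{b(t)},\qquad b(t)=\max_s\frac{H_C(s,t)}{a(s)} .
$$

By (F2), $H_C$ is convex in each argument. Hence $a$ and $b$ are convex, and so likewise are $\tilde a$ and $\tilde b$.

Now $H_G(s,t)$ equals $a(s)b(t)$ for $s\le t$ and $s-t+\tilde b(s)\tilde a(t)$ for $s\ge t$. Both pieces are convex in $s$. For almost every $t$, (10) shows that both have slope $u(t)$ at $s=t$. So $H_G(\cdot,t)$ is convex for almost every $t$, and by continuity for every $t$. Interchanging the generations handles the other argument. This proves (i).

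*Step 4: the balanced case.* If $u=v$, then $\tilde a=a$ and $\tilde b=b$. By convexity, $a'$ is nondecreasing and $|b'|$ is nonincreasing, so (11) becomes

$$
c_G(s,t)=a'(s\wedge t)\,|b'|(s\vee t)=\min\{a'(s),a'(t)\}\,\min\{|b'(s)|,|b'(t)|\}. \tag{13}
$$

This is a Green's kernel in the sense of Karlin (1968). To check affiliation, let $s\le s'$ and $t\le t'$, and assume by symmetry that $s\le t$. Then $a'(s\wedge t)=a'(s\wedge t')$ and $a'(s'\wedge t')\ge a'(s'\wedge t)$, so the first factor satisfies the affiliation inequality. The second does too, by reflection, and hence so does the product. This proves (ii). ∎

### Proof of Proposition 1

Positivity of $w$ is Assumption 1(ii), and $w(1)=0$ follows from (2). Given these two conditions, define $a$ and $b$ as above with $v=u$. By (10), $a'=u/b$ and $b'=-(1-u)/a$.

If either $a$ is convex or (5) holds, then $u$ has a version of locally bounded variation. The product rule then gives, as measures,

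$$
b\,a''=u'+\frac{u(1-u)}{w}=a\,b''.
$$

For a copula satisfying Assumption 1, $a$ is convex by Step 3, so (5) holds. Conversely, (5) makes $a$ and $b$ convex. Steps 1 and 4 need nothing more, and they show that (4) is an exchangeable affiliated copula with curve $u$. ∎

### Proof of Theorem 2

We measure distance between ranks in the scale $z(s)=\int_{1/2}^s dr/w(r)$. Put

$$
d(s,t)=|z(t)-z(s)|,\qquad \sigma(s,t)=\sqrt{w(s)w(t)} .
$$

For $f\in\mathcal M$, let $\mu_f$ be the image of the measure $\sqrt w\,|df|$ under $z$. For $\gamma>0$, define

$$
[f,g]_\gamma=\iint \sigma\, e^{-\gamma d}\,|df|\,|dg|=\iint e^{-\gamma|x-x'|}\,\mu_f(dx)\,\mu_g(dx').
$$

The exponential kernel is positive definite, so this form satisfies the Cauchy–Schwarz inequality.

**Lemma 1.** *If $D$ is stochastically monotone and $s-D(s,s)=w(s)$, then $[f,f]_\gamma\le\coth(\gamma)\,\mathcal E_D(f,f)$ for all $f\in\mathcal M$ and $\gamma>0$.*

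*Proof.* Fix $s<t$ and write $h=t-s$ and $V=W_D(s,t)+W_D(t,s)$. The mass that $D$ gives to $(s,t]^2$ is $V+h-w(s)-w(t)\ge0$. Hence $V+h\ge2\sigma$, where $\sigma=\sigma(s,t)$.

Note that $H_D(s,t)+H_D(t,s)=V+h$. For $r=(1-\theta)s+\theta t$, convexity of $H_D$ in each argument gives

$$
\begin{aligned}
w(r)=H_D(r,r)&\le(1-\theta)^2w(s)+\theta(1-\theta)(V+h)+\theta^2w(t)\\
&\le\frac{V+h}{2\sigma}\left((1-\theta)\sqrt{w(s)}+\theta\sqrt{w(t)}\right)^2 .
\end{aligned}
$$

The reciprocal of the last square has integral $1/\sigma$ over $\theta\in(0,1)$. Therefore

$$
d(s,t)\ge\frac{2h}{V+h}=2-\frac{2V}{V+h}\ge2-\frac V\sigma .
$$

With $T(x)=(1-|x|/2)_+$, we conclude that $V/2\ge\sigma\,T(d(s,t))$. For $s=t$ this holds with equality. Symmetrizing (9) yields

$$
\mathcal E_D(f,f)\ge\iint T(x-x')\,\mu_f(dx)\,\mu_f(dx').
$$

Next, $e^{-\gamma|x|}$ is convex between consecutive even integers, so it lies below its linear interpolant:

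$$
e^{-\gamma|x|}\le\sum_{j\in\mathbb Z}e^{-2\gamma|j|}\,T(x-2j).
$$

Let $M(y)=\mu_f((y,y+2])$. By Tonelli's theorem and the Cauchy–Schwarz inequality,

$$
\iint T(x-x'-2j)\,\mu_f(dx)\,\mu_f(dx')=\frac12\int M(y)M(y-2j)\,dy\le\frac12\int M^2,
$$

with equality for $j=0$. Since $\mu_f$ is a positive measure and $\sum_je^{-2\gamma|j|}=\coth\gamma$, the lemma follows. ∎

**Lemma 2.** *Under Assumption 1, $W_G\le2^{(1-d)/3}\,\sigma$.*

*Proof.* By interchanging the generations, it suffices to treat $s\le t$. Put $\alpha=a(t)/a(s)\ge1$ and $\beta=b(s)/b(t)\ge1$. Then

$$
N(s,t)\equiv \frac{W_G(s,t)}{\sigma(s,t)}=(\alpha\beta)^{-1/2}.
$$

In particular $N\le1$, and $N$ is multiplicative over adjacent intervals.

Since $H_C(x,y)\ge x-y$, (12) gives $x-y\le a(x)b(y)$ for all $x,y$. So $t-s\le a(t)b(s)$, and for $r\in[s,t]$,

$$
a(r)\ge\max\left\{a(s),\frac{r-s}{b(s)}\right\},\qquad b(r)\ge\max\left\{b(t),\frac{t-r}{a(t)}\right\}.
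$$

Consequently,

$$
\int_s^t\frac{dr}{a(r)^2}\le\int_0^{a(t)b(s)}\frac{dx}{\max\{a(s),\,x/b(s)\}^2}=\frac{b(s)}{a(t)}(2\alpha-1).
$$

In the same way, $\int_s^tb^{-2}\le(2\beta-1)\,a(t)/b(s)$. As $w=ab$, the Cauchy–Schwarz inequality gives

$$
d(s,t)^2\le(2\alpha-1)(2\beta-1)\le\bigl(2\sqrt{\alpha\beta}-1\bigr)^2 .
$$

That is, $N\le2/(1+d)$ on every interval.

Write $d(s,t)=3j+x$ with $j$ an integer and $0\le x<3$. Split $[s,t]$ into $j$ intervals of $d$-length $3$ and one of $d$-length $x$. Multiplicativity gives $N(s,t)\le2^{-j}\min\{1,2/(1+x)\}$. The minimum is at most $2^{(1-x)/3}$. This is clear for $x\le1$, and for $1\le x\le3$ it follows from $2^{(x-1)/2}\le(1+x)/2$, which holds by convexity. ∎

**Lemma 3.** *Under Assumption 1, for all $f,g\in\mathcal M$,*

$$
\mathcal E_G(f,g)^2\le K\,\mathcal E_C(f,f)\,\mathcal E_G(g,g). \tag{14}
$$

*If $f$ is Lipschitz, then also*

$$
\mathcal E_G(f,g)^2\le 2K\left(\int_0^1w^2f'^2\right)\mathcal E_G(g,g). \tag{15}
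$$

*Proof.* We first find $B$ and $\gamma$ such that $B\coth\gamma\le K$ and

$$
\mathcal E_G(f,g)^2\le B\,[f,f]_\gamma\,\mathcal E_G(g,g). \tag{16}
$$

If $u=v$, then $\mathcal E_G(f,g)=[f,g]_{1/2}$ by (4) and (9). Cauchy–Schwarz gives (16) with $B=1$ and $\gamma=1/2$, and $\coth(1/2)=\kappa$.

Otherwise take $\gamma=(\ln2)/3$. Lemma 2 and Cauchy–Schwarz give $\mathcal E_G(f,g)^2\le2^{2/3}[f,f]_\gamma[g,g]_\gamma$. Lemma 1 with $D=G$ then gives (16) with $B=2^{2/3}\coth\gamma$, and

$$
B\coth\gamma=2^{2/3}\left(\frac{2^{2/3}+1}{2^{2/3}-1}\right)^2<31 .
$$

Now (14) follows from (16) and Lemma 1 with $D=C$.

For Lipschitz $f$, the density of $\mu_f$ at $z(s)$ is $w(s)^{3/2}|f'(s)|$, whose squared $L^2(\mathbb R)$ norm is $\int w^2f'^2$. Young's convolution inequality gives $[f,f]_\gamma\le(2/\gamma)\int w^2f'^2$. Since $1/\gamma\le\coth\gamma$, (15) follows from (16). ∎

We now prove the theorem. By (9) and Theorem 1, $\mathcal E_C(f,f)\le\mathcal E_G(f,f)$. By (14) with $g=f$, $\mathcal E_G(f,f)\le K\mathcal E_C(f,f)$. This is the first claim.

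For the second, it suffices to show that the infimum defining $\operatorname{gap}(D)$ may be restricted to scores when $D$ is stochastically monotone. On mean-zero functions, the operator $R=I+(P_D+P_D^*)/2$ is self-adjoint and positive semidefinite, and $\operatorname{gap}(D)=2-\|R\|$.

Let $f$ be a score. Two nonincreasing functions have nonnegative covariance, so $\langle f,Rf\rangle\ge1$. Hence each $R^jf$ is a nonzero mean-zero element of $\mathcal M$. The Rayleigh quotient of $R$ at $R^jf$ converges to the largest point in the support of the spectral measure of $f$. Scores span a dense subspace of the mean-zero functions, so the supremum of these points over all scores is $\|R\|$. ∎

### Proof of Theorem 3

*Step 1: the comparison.* For Markov chains, this step is the usual comparison of monotone kernels; see Fill and Kahn (2013). Affiliation replaces the Markov property.

We use induction on $k$, the case $k=0$ being trivial. Let $X=\prod_{j<k}f_j(U_j)$, and let $D$ be the copula of $(U_{k-1},U_k)$. By (F1), $D$ satisfies Assumption 1, so $D\ge G$ by Theorem 1.

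By (F2), both $\phi(s)=\mathrm E(X\mid U_{k-1}=s)$ and $\mathrm E(X\mid U_{k-1},U_k)$ are nonincreasing. Given $U_{k-1}$, two nonincreasing functions of $U_k$ have nonnegative covariance. Together with (9), this gives

$$
\mathrm E\bigl(Xf_k(U_k)\bigr)\ge\langle\phi,P_Df_k\rangle\ge\langle\phi,P_Gf_k\rangle=\mathrm E\bigl(X\,P_Gf_k(U_{k-1})\bigr).
$$

The function $f_{k-1}\cdot P_Gf_k$ is bounded, nonnegative and nonincreasing. The induction hypothesis and the Markov property of the benchmark dynasty now give (6).

Taking indicators in (6) shows that $L(p)\ge L^G(p)$. It also shows that the copula of $(U_0,U_k)$ dominates its benchmark counterpart. By (9), $\rho_k(f)\ge\rho_k^G(f)=\langle f,P_G^kf\rangle$, which is nonnegative because $P_G^kf\in\mathcal M$. The final assertion of the theorem follows from Theorem 1(ii).

*Step 2: the formula for $L^G$.* For functions on $(0,p)$, let $Qm(s)=\int_0^pc_G(s,t)m(t)\,dt$. We claim that if $m$ and $r$ are bounded and nonnegative and $m=r+Qm$, then

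$$
\int_0^pm=\int_0^p\left(r(s)+\frac{1-u(s)}{w(s)}\int_0^sr\right)\left(1+\frac{s(1-v(s))}{w(s)}\right)ds. \tag{17}
$$

Define

$$
A(s)=\frac1{b(s)}\int_s^p(-b')\,m,\qquad B(s)=\frac1{\tilde a(s)}\int_0^s\tilde a'\,m .
$$

Both are bounded by $\sup m$, and $A(p)=0$. By (10) and (11), almost everywhere

$$
Qm=uA+(1-u)B,\qquad wA'=(1-v)(A-m),\qquad wB'=v(m-B).
$$

Using $w'=u+v-1$, we obtain

$$
\bigl(w(B-A)\bigr)'=m-uA-(1-u)B=r .
$$

Since $w(B-A)$ vanishes at $0$, we have $B-A=w^{-1}\int_0^sr$. Thus $\ell\equiv m-A=r+(1-u)(B-A)$ is the first factor in (17). Also $A(s)=\int_s^p\ell\,(1-v)/w$. Integrating $m=\ell+A$ and applying Tonelli's theorem proves (17).

Let $h_k=Q^k1$. This is the benchmark probability that $U_1,\dots,U_k\le p$, given $U_0=s<p$. The $h_k$ decrease to a limit $h$ with $h=Qh$, and (17) with $r=0$ shows that $h=0$. Now apply (17) to $m=\sum_{k<n}h_k$ and $r=1-h_n$. As $n\to\infty$, monotone convergence on both sides gives the formula in (7). ∎

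### Proof of Theorem 4

The lower bounds on persistence follow from Theorem 3. For the upper bounds we treat two cases together. Either $p<1$ and $f=1_{(0,p]}$, or $p=1$ and $f$ is a score.

For $D\in\{C,G\}$ and $\lambda>0$, put

$$
Q_D=1_{(0,p]}\,P_D\,1_{(0,p]},\qquad g_{D,\lambda}=\sum_{k\ge0}(1+\lambda)^{-k-1}Q_D^kf,\qquad \Phi_D(\lambda)=\langle g_{D,\lambda},f\rangle .
$$

The function $g_{D,\lambda}$ lies in $\mathcal M$, vanishes above $p$, and solves $\lambda g+(I-Q_D)g=f$. Hence, for every $\phi\in L^2$ vanishing above $p$,

$$
\langle\phi,f\rangle=\lambda\langle\phi,g_{D,\lambda}\rangle+\mathcal E_D(\phi,g_{D,\lambda}). \tag{18}
$$

Write $g=g_{C,\lambda}$ and $h=g_{G,K\lambda}$. By (18), (14) and the Cauchy–Schwarz inequality,

$$
\begin{aligned}
\Phi_C(\lambda)&=K\lambda\langle g,h\rangle+\mathcal E_G(g,h)\\
&\le\sqrt K\,\bigl(\lambda\|g\|^2+\mathcal E_C(g,g)\bigr)^{1/2}\bigl(K\lambda\|h\|^2+\mathcal E_G(h,h)\bigr)^{1/2}\\
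&=\sqrt{K\,\Phi_C(\lambda)\,\Phi_G(K\lambda)} .
\end{aligned}
$$

Thus $\Phi_C(\lambda)\le K\Phi_G(K\lambda)$.

As $\lambda\downarrow0$, $\Phi_C(\lambda)$ increases to $pL(p)$ in the first case and to $S(f)$ in the second, and likewise for $G$. This proves (i) and (ii). In the second case $\bar\rho(f,1/\lambda)=\lambda\Phi_C(\lambda)$, and likewise for $G$, which proves (iii).

For (iv), write $\delta_k=1-\rho_k(f)$. This sequence is nondecreasing, because $\delta_{k+1}-\delta_k=\mathcal E_C(f,P_C^kf)\ge0$ by (9). Both $P_C$ and $P_G$ are self-adjoint. The operator $P_G$ is positive semidefinite, since (13) is a product of two positive semidefinite kernels.

Let $\nu_C$ and $\nu_G$ be the spectral measures of $f$ for $I-P_C$ and $I-P_G$. They are supported in $[0,2]$ and $[0,1]$, respectively. In particular,

$$
\delta_k^G=\int\bigl(1-(1-x)^k\bigr)\,\nu_G(dx)\le\int\min\{1,kx\}\,\nu_G(dx).
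$$

For $k\le2$, Theorem 2 now gives $\delta_k\ge\delta_1\ge\delta_1^G/\kappa\ge\delta_k^G/(2\kappa)$.

For $k\ge3$, let $j$ be the largest odd integer not exceeding $k$, so that $k/j\le4/3$. Since $j$ is odd, $(1-x)^j\le1/(1+jx)$ on $[0,2]$. By (iii),

$$
\begin{aligned}
\delta_k\ge\delta_j&\ge\int\frac{jx}{1+jx}\,\nu_C(dx)=1-\bar\rho(f,j)\\
&\ge1-\bar\rho^{\,G}(f,j/\kappa)=\int\frac{jx}{\kappa+jx}\,\nu_G(dx).
\end{aligned}
$$

The last integrand is at least $\min\{1,kx\}/(1+\kappa k/j)$, and $1+4\kappa/3<2\kappa$. This proves (iv). ∎

### Proof of Corollary 1

Since $w(s)\le s$, each factor in (7) is at most $2s/w(s)$. So $L^G(p)\le4J(p)$, and Theorem 4(i) gives the upper bound.

For the lower bound, fix $\eta\in(0,p)$. Let $\phi(s)=\int_{s\vee\eta}^p t\,w(t)^{-2}\,dt$ for $s\le p$, and let $\phi=0$ above $p$. Then $\phi\in\mathcal M$ is Lipschitz, and

$$
\int\phi=\int w^2\phi'^2=\int_\eta^p\frac{s^2}{w(s)^2}\,ds\equiv I_\eta .
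$$

Apply (18) with $D=G$ and $f=1_{(0,p]}$, followed by (15) and Cauchy–Schwarz. This gives

$$
I_\eta^2\le\bigl(\lambda\|\phi\|^2+2KI_\eta\bigr)\,\Phi_G(\lambda).
$$

Letting $\lambda\downarrow0$ and then $\eta\downarrow0$ yields $J(p)\le2K\,L^G(p)\le2K\,L(p)$. ∎

### Proof of Proposition 2

Let $\eta=1-\sqrt{1-\varepsilon}\ge\varepsilon/2$, and put $D_\varepsilon=(1-\eta)G_\eta+\eta G_1$. This mixture is exchangeable and stochastically monotone. Curves are linear in the copula and $(1-\eta)\eta+\eta=\varepsilon$, so $D_\varepsilon$ has the curves of $G_\varepsilon$.

Under $D_\varepsilon$, the child's rank is drawn afresh with probability $\eta$. Hence the rank-rank slope is at most $1-\eta$. Each generation also leaves $(0,p]$ with probability at least $\eta(1-p)$, so $L(p)\le2/(\varepsilon(1-p))$.

Under $G_\varepsilon$, apply (15) with $f(s)=g(s)=-s$. It shows that one minus the rank-rank slope is

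$$
12\,\mathcal E_{G_\varepsilon}(f,f)\le24\kappa\int_0^1w^2=\tfrac45\kappa\,\varepsilon^2<2\varepsilon^2 .
$$

∎
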